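\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\LARS}{\textit{LARS}}
\newcommand{\LARSD}{\ensuremath{\textit{LARS}_{\textit{D}}}}
\newcommand{\LDSR}{\textit{LDSR}}
\newcommand{\out}{\mathit{out}}
\newcommand{\pred}{\mathit{pred}}

\title{A Short Proof of the Incomparability of Two\\
Datalog-based Languages for Stream Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leone, Manna, Morelli and Perri proved that \LARSD, the class of \LARS{}
programs with a unique answer stream, and \LDSR, the language of the system
\textit{I-DLV-sr}, are incomparable under each of the three output forms of
their framework, even if translations may use auxiliary predicates. This note
gives a simpler proof of their theorem, for any vocabulary with at least one
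ground intensional atom and one ground stream atom. Each direction is witnessed
by a single ground non-recursive rule, and only the output at time point $0$ is
inspected. The proof needs no lemma and no induction, and it treats the three
output forms together.
\end{abstract}

\section{Introduction}

Stream Reasoning is concerned with drawing conclusions from data that keep
arriving over time~\cite{survey}. Several of its formalisms extend Answer Set
Programming. One is \LARS~\cite{lars}, on which the reasoners
Laser~\cite{laser} and Ticker~\cite{ticker} are based. Another is \LDSR, the
language of \textit{I-DLV-sr}~\cite{idlvsr}. Their expressive power has been
studied by means of translations, both between fragments of the two
languages~\cite{lmmp} and from a fragment of \LARS{} into Temporal
Datalog~\cite{mant}.

Leone, Manna, Morelli and Perri~\cite{lmmp} compare \LDSR{} with the
deterministic part \LARSD{} of \LARS{} under three forms of output, called
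\emph{atomic}, \emph{bound} and \emph{full}. Their Theorem~1 states that,
under each form, neither language can be translated into the other. The only
proof we know of is the one in Appendix~B of their extended version. It rests
on two ideas: \LARS{} can use input that lies after the time point of
evaluation, while \LDSR{} cannot; and \LDSR{} can derive atoms over input
predicates, while \LARS{} cannot. We keep both ideas, which are theirs, as well
as their device of comparing two inputs that differ only in the future.
Dependence on future data is also what motivates the forward-propagating
queries of Ronca et al.~\cite{ronca}.

Our contribution is a more direct route from these ideas to the theorem. The
original proof first shows, by induction along the construction of an answer
stream, that \LDSR{} outputs are determined by a prefix of the input. It then
evaluates a rule with arithmetic on a time variable over a parametrized family
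of streams, and a recursive rule with a join over another family. Finally, it
carries the result from the atomic form to the other two. We evaluate at time
point $0$ instead and read only the first set of the output. This set is the
same under all three forms, and for \LDSR{} it depends, by definition, only on
the first set of the input. The rule $a\leftarrow @_1 c$ and the fact $c$ then
give the two separations. No result of~\cite{lmmp} is used, only its
definitions.

\section{Preliminaries}

We recall the setting of~\cite{lmmp}. Predicates are partitioned into
\emph{intensional}, \emph{stream} and \emph{background} predicates, and atoms
are classified accordingly. Throughout, $a$ is a fixed ground intensional atom
and $c$ is a fixed ground stream atom. The original proof also presupposes two
such atoms.

A \emph{stream} is a sequence $\Sigma=\langle S_0,\dots,S_n\rangle$ of sets of
ground atoms, whose indices are called \emph{time points}. Streams of equal
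length are ordered by componentwise inclusion. We write $\Sigma_{|t}$ for
$\langle S_0,\dots,S_t\rangle$ and, if $F$ is a set of predicates,
$\Sigma_{|F}$ for the result of deleting all atoms whose predicate is not in
$F$. The set of predicates occurring in $X$ is $\pred(X)$. An \emph{input
stream} $I=\langle I_0,\dots,I_n\rangle$ contains only stream atoms, and $B$
always denotes a set of ground background atoms.

\subsection{\LARS{} syntax and semantics}

A \LARS{} program is a set of rules $\alpha\leftarrow\beta_1,\dots,\beta_m$.
The formulas $\alpha,\beta_1,\dots,\beta_m$ are built from atoms with Boolean
connectives, the temporal operators $\Diamond$, $\Box$ and $@_s$, and window
and reset operators. Variables are handled by grounding. Only two clauses of
the satisfaction relation~\cite{lars,lmmp} matter here. Given
$\Sigma=\langle S_0,\dots,S_n\rangle$ and $B$:
\begin{itemize}
\item a ground atom $x$ holds at $t$ iff $x\in S_t\cup B$;
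\item $@_s\alpha$ holds at $t$ iff $s\in\{0,\dots,n\}$ and $\alpha$ holds at
$s$.
\end{itemize}

An \emph{interpretation stream} for an input stream $I$ is obtained by adding
zero or more intensional atoms to the sets of $I$. It is a \emph{model} of a
ground program at $t$ if the head of each rule holds at $t$ whenever its body
does. The \emph{reduct} of $P$ with respect to $\Sigma$ at $t$ consists of the
ground instances of rules of $P$ whose body holds in $\Sigma$ at $t$. An
interpretation stream for $I$ is an \emph{answer stream} of $P$ for $I$ at $t$
if, among the interpretation streams for $I$, it is a minimal model at $t$ of
its own reduct. The class \LARSD{} consists of the programs that always have
exactly one answer stream. This stream is denoted by $AS(P,I,t)$, with $B$
left implicit.

\subsection{\LDSR{} syntax and semantics}

An \LDSR{} rule has the form $x\mathrel{\texttt{:-}}l_1,\dots,l_m$ with
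$m\ge 0$, optionally marked by $\mathbf{\#temp}$. An unmarked rule with $m=0$
is a \emph{fact}, written ``$x.$''. The head $x$ may be an atom over any
predicate. Besides ordinary ASP literals, the body may contain streaming
literals, which test how often an atom occurs at given distances from the last
time point. An \LDSR{} program is a finite set of rules that is safe and
stratified~\cite{idlvsr,lmmp}. These conditions constrain only variables and
body literals, so every finite set of ground facts meets them.

A stream is a \emph{model} of a ground program if its last set contains the
head of every rule whose body is true in the stream. The \emph{reduct} of $P$
with respect to a stream consists of the ground instances whose body is true
in it. To \emph{evaluate} $P$ on $\Sigma$ is to take the stream
$\Sigma'\supseteq\Sigma$ that, among the streams containing $\Sigma$, is a
minimal model of its own reduct.

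The \emph{answer stream} $\langle S'_0,\dots,S'_n\rangle$ of $P$ for
$\langle S_0,\dots,S_n\rangle$ is built from left to right. The set $S'_i$ is
the last set obtained by evaluating $P$ on
$\langle S'_0,\dots,S'_{i-1},S_i\rangle$, except that for $i<n$ the new atoms
derived only by $\mathbf{\#temp}$ rules are dropped. The set $S'_n$ is the
\emph{streaming model}. As in~\cite{idlvsr,lmmp}, the semantics assigns one
streaming model to each program and stream.

\section{Framework}

Let $P$ be a program of either language, let
$I=\langle I_0,\dots,I_n\rangle$ be an input stream, and let
$t\in\{0,\dots,n\}$. Define $O_0,\dots,O_n$ as follows.
\begin{itemize}
\item For \LDSR, $\langle O_0,\dots,O_t\rangle$ is the answer stream of
$P\cup\{b.\mid b\in B\}$ for $I_{|t}$, and $O_i=I_i\cup B$ for $i>t$.
\item For \LARSD, $O_i=A_i\cup B$ for all $i$, where
$AS(P,I,t)=\langle A_0,\dots,A_n\rangle$.
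\end{itemize}
The output $t\text{-}\mathit{full}(I,B,P)$ is $\langle O_0,\dots,O_n\rangle$.
Emptying the sets with index $i>t$ gives $t\text{-}\mathit{bound}(I,B,P)$, and
emptying those with $i\ne t$ gives $t\text{-}\mathit{atomic}(I,B,P)$.

Let $\phi\in\{\mathit{atomic},\mathit{bound},\mathit{full}\}$. A language
$L_1$ is \emph{$\phi$-expressible} via $L_2$ if some mapping
$\rho\colon L_1\to L_2$ satisfies
\[
t\text{-}\phi(I,B,P)=t\text{-}\phi(I,B,\rho(P))_{|\pred(P\cup I\cup B)}
\]
for all $P\in L_1$, all $I$ and $B$, and all $t\in\{0,\dots,n\}$. We call such
a $\rho$ a \emph{$\phi$-translation}. The filter on the right allows $\rho(P)$
to use auxiliary predicates. The two languages are \emph{incomparable} under
$\phi$ if neither is $\phi$-expressible via the other.

Now take $t=0$ and $B=\emptyset$, and write $\out(P,I)$ for $O_0$. None of the
three forms empties this set, so it is the first set of
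$0\text{-}\phi(I,\emptyset,P)$ for every $\phi$. By definition,
\begin{align}
\out(P,I)&=\text{the streaming model of $P$ for }\langle I_0\rangle
  &&\text{if }P\in\LDSR,\label{eq:ldsr}\\
\out(P,I)&=\text{the first set of }AS(P,I,0)
  &&\text{if }P\in\LARSD.\label{eq:lars}
\end{align}
The filter never deletes an atom that occurs in $P$. Hence, whatever $\phi$
is, a $\phi$-translation $\rho$ satisfies
\begin{equation}\label{eq:keep}
x\in\out(P,I)\iff x\in\out(\rho(P),I)
\end{equation}
for every input stream $I$ and every ground atom $x$ occurring in $P$.

We refute~\eqref{eq:keep} in both directions, using only the inputs
\[
E=\langle\emptyset,\emptyset\rangle
\qquad\text{and}\qquad
J=\langle\emptyset,\{c\}\rangle .
\]
Each proposition is followed by its witness. The complete proofs are in
Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:one}
For every $\phi$, \LARSD{} is not $\phi$-expressible via \LDSR.
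\end{proposition}

The witness is $P_1=\{a\leftarrow @_1c\}$. At time point $0$ it derives $a$ on
$J$ and not on $E$, whereas an \LDSR{} program is given
$\langle\emptyset\rangle$ in both cases.

\begin{proposition}\label{prop:two}
For every $\phi$, \LDSR{} is not $\phi$-expressible via \LARSD.
\end{proposition}

The witness is $P_2=\{c.\}$. It derives the stream atom $c$ on $E$, whereas a
\LARSD{} program can add only intensional atoms to its input.

Together, the two propositions are exactly Theorem~1 of~\cite{lmmp}.

\begin{theorem}[Leone, Manna, Morelli and Perri]
Over any vocabulary with a ground intensional atom and a ground stream atom,
and for each $\phi\in\{\mathit{atomic},\mathit{bound},\mathit{full}\}$,
neither of \LARSD{} and \LDSR{} is $\phi$-expressible via the other.
\end{theorem}

The \emph{strict} translations of~\cite{lmmp}, defined without the filter,
also satisfy~\eqref{eq:keep}, so they are excluded too.

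\section{Conclusion}

The incomparability of \LARSD{} and \LDSR{} is already visible in the first
set of the output, on two inputs that contain one atom between them.
Table~\ref{tab:comparison} lists what this saves over the original argument.
Our proof also checks that the \LARS{} witness belongs to \LARSD, a point left
implicit in~\cite{lmmp}. The expressible fragments identified in that paper
are separate results and are not revisited here.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & Proof in~\cite{lmmp} & This proof\\
\midrule
Prefix lemma & induction on time points & not needed\\
\LARS{} witness & $@_{T-1}a\leftarrow @_Tc$ & $a\leftarrow @_1c$\\
\LDSR{} witness & $a(Y)\mathrel{\texttt{:-}}a(X),b(X,Y).$ & $c.$\\
Grounding, arithmetic, recursion & used & not used\\
Inputs & two parametrized families & $E$ and $J$\\
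Output forms & atomic, then a transfer step & treated together\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:one}}

We first compute the answer streams of $P_1=\{a\leftarrow @_1c\}$ for
arbitrary $I$, $B$ and $t$. Neither $a$ nor $c$ is in $B$, and every
interpretation stream for $I$ contains $c$ at the same time points as $I$.
\begin{itemize}
\item If $n\ge1$ and $c\in I_1$, every reduct is $P_1$, whose least model is
$I$ with $a$ added at $t$.
\item Otherwise every reduct is empty, and its least model is $I$.
\end{itemize}
In either case the least model is the only answer stream. Thus
$P_1\in\LARSD$, $\out(P_1,J)=\{a\}$ and $\out(P_1,E)=\emptyset$.

If $\rho\colon\LARSD\to\LDSR$ were a $\phi$-translation, then
by~\eqref{eq:keep} the atom $a$ would belong to $\out(\rho(P_1),J)$ and not to
$\out(\rho(P_1),E)$. But by~\eqref{eq:ldsr} both sets are the streaming model
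of $\rho(P_1)$ for $\langle\emptyset\rangle$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

The program $P_2=\{c.\}$ consists of one ground fact, so it is in \LDSR{} and
equals each of its reducts. Its least model containing
$\langle\emptyset\rangle$ is $\langle\{c\}\rangle$, so $\out(P_2,E)=\{c\}$
by~\eqref{eq:ldsr}.

If $\rho\colon\LDSR\to\LARSD$ were a $\phi$-translation, then
by~\eqref{eq:keep} and~\eqref{eq:lars} the stream atom $c$ would occur in
$AS(\rho(P_2),E,0)$. But this is an interpretation stream for $E$, so all its
atoms are intensional, a contradiction. \qed

\end{document}
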